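\documentclass[final]{siamltex}
\usepackage{amsfonts, amsmath, amssymb}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathit{He}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\sc Spectral Bounds for Block Triangular Preconditioning of the Stochastic Galerkin Method with Polynomial Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the block triangular preconditioner that separates the modes of highest total degree $p$ in the stochastic Galerkin discretization of a scalar diffusion problem, with both diagonal blocks solved exactly. The preconditioned matrix is known to have its spectrum in $(0,1]$. We prove that, for Gaussian random variables and any positive coefficient that is a polynomial of degree at most $r$ in these variables, the spectrum lies in $[(Cr)^{-4r},1]$ with an absolute constant $C$. This bound is independent of the mesh, of $p$, of the number of random variables, and of the variance and contrast of the coefficient. It improves to $9^{-r}$ for sums of squares and to the optimal value $1/6$ for quadratic coefficients. For uniform random variables no such bound exists, already for $r=2$. For affine coefficients with either distribution, we obtain for every $p$ the optimal bound in terms of the pointwise relative variance, provided this variance is below an explicit threshold depending on $p$.
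\end{abstract}

\section{Introduction}

The stochastic Galerkin method turns a partial differential equation with random data into one large coupled linear system. Its size grows with the spatial resolution, the number $m$ of random variables and the polynomial degree $p$, so one needs preconditioners whose quality does not depend on these parameters. The mean-based block diagonal preconditioner, analyzed in \cite{PE}, works well when the fluctuations are small. Preconditioners that use the hierarchy of the polynomial spaces \cite{ZLX,SGP,SG} are designed for larger fluctuations.

Zheng, Lin and Xu \cite{ZLX} proposed the block triangular preconditioner $B_T$ associated with the splitting into modes of degree less than $p$ and modes of degree $p$. Their main theorem states that $\sigma(AB_T^{-1})\subset(0,1]$, where $A$ is the Galerkin matrix. They gave a quantitative lower bound for $p=1$ and affine coefficients.

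The smallest eigenvalue equals one minus the square of the strengthened Cauchy--Bunyakowski--Schwarz constant of the splitting. For affine coefficients, this constant was later estimated by Pultarov\'a \cite{P16} and by Kub\'inov\'a and Pultarov\'a \cite{KP}. The bounds of \cite{KP}, which are the closest earlier results, hold for every $p$ and depend on the pointwise $\ell^1$ norm of the expansion coefficients. For uniform variables, a nonnegative affine coefficient always gives a smallest eigenvalue above $1/2$. Lognormal coefficients with tensor product polynomials are treated in \cite{P17}.

Coefficients that are nonlinear in the random variables are common \cite{SG,BX}, and with Gaussian variables a nonconstant positive coefficient cannot be affine. For a general coefficient with contrast $\chi=a_{\max}/a_{\min}$, Wielandt's inequality gives the lower bound $4\chi/(1+\chi)^2$. This gives no information for a nonconstant polynomial in Gaussian variables. We know of no earlier bound for general polynomial coefficients that is uniform in $p$, $m$ and the contrast.

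In this work we prove the following results, all for exact solves with the two diagonal blocks.
\begin{itemize}
\item For Gaussian variables and a positive polynomial coefficient of degree at most $r$, we have $\sigma(AB_T^{-1})\subset[(Cr)^{-4r},1]$, and the lower bound is $9^{-r}$ for sums of squares (Theorem \ref{main}). A weaker, discrete positivity condition suffices.
\item For even $r$, no such bound can exceed $\binom{2r}{r}^{-1}$, and for positive quadratics the value $1/6$ is valid (Theorem \ref{sharp}). For uniform variables, the uniform bound known for affine coefficients fails for quadratic ones (Theorem \ref{counter}).
\item For affine coefficients with either distribution, the $p=1$ estimate of \cite{ZLX} extends to all $p$, in an optimal form that involves only the $\ell^2$ norm of the expansion coefficients, assumed below an explicit threshold. For nonnegative continuous affine coefficients with uniform variables, we also determine the distance of the smallest eigenvalue from $1$ on fine meshes, up to an absolute factor (Theorem \ref{affine}).
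\end{itemize}

Section \ref{sec:model} describes the model problem. Section \ref{sec:prec} recalls the preconditioner and reduces its analysis to an inequality for polynomials. The spectral bounds are proved in Section \ref{sec:conv}, and their sharpness is examined in Section \ref{sec:sharp}.

\section{Model problem and stochastic Galerkin discretization}\label{sec:model}

On a bounded domain $\mathcal D\subset\mathbb R^d$ we consider
\[
-\nabla\cdot(a(x,\xi)\nabla u(x,\xi))=f(x)\ \text{ in }\mathcal D,\qquad u=0\ \text{ on }\partial\mathcal D .
\]
The components of $\xi=(\xi_1,\dots,\xi_m)$ are independent, and are either all standard Gaussian or all uniform on $(-\sqrt3,\sqrt3)$. We write $\ip{u}{v}=\E[u\bar v]$ and $\|v\|^2=\ip vv$. The univariate orthonormal polynomials satisfy
\begin{equation}\label{rec}
y\psi_n(y)=\rho_{n+1}\psi_{n+1}(y)+\rho_n\psi_{n-1}(y),\qquad
\rho_n^2=n\quad\text{or}\quad\rho_n^2=\frac{3n^2}{4n^2-1},
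\end{equation}
in the Gaussian and the uniform case, respectively. Let $\psi_\alpha(\xi)=\prod_k\psi_{\alpha_k}(\xi_k)$, let $H_n$ be the span of the $\psi_\alpha$ with $|\alpha|=n$, and let $\Xi_p=H_0\oplus\dots\oplus H_p$. The component of $v$ in $H_n$ is denoted by $v_n$. Multiplication by a polynomial of degree $s$ maps $H_n$ into $\bigoplus_{|j-n|\le s}H_j$.

\subsection{The coefficient}
We assume that, for some $r\ge1$,
\begin{equation}\label{poly}
a(x,\xi)=\sum_{|\alpha|\le r}a_\alpha(x)\psi_\alpha(\xi),\qquad a_\alpha\in L^\infty(\mathcal D).
\end{equation}
A truncated Karhunen--Lo\`eve expansion with eigenpairs $(\lambda_k,b_k)$ and mean $\bar a>0$ is the case $r=1$:
\begin{equation}\label{KL}
a(x,\xi)=\bar a(x)\,(1+c(x)\cdot\xi),\qquad c_k=\sqrt{\lambda_k}\,b_k/\bar a .
\end{equation}

\subsection{Stochastic Galerkin discretization}
Let $p\ge1$ and let $X_h\subset H^1_0(\mathcal D)$ be a finite element space. The Galerkin matrix $A$ represents
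\[
\mathcal B(u,v)=\int_{\mathcal D}\E[a\,\nabla u\cdot\nabla v]\,\mathrm dx
\]
on $X_h\otimes\Xi_p$. A polynomial $a(\xi)$ is called \emph{positive on $\Xi_p$} if $\E[aq^2]>0$ for all nonzero $q\in\Xi_p$. If $a(x,\cdot)$ has this property for almost every $x$, then $A$ is symmetric positive definite (SPD).

The main theorem uses the following assumption: for almost every $x$,
\begin{equation}\label{pos}
a(x,\cdot)\not\equiv0\qquad\text{and}\qquad \E[a(x,\cdot)v^2]\ge0\quad\forall v\in\Xi_{p+r}.
\end{equation}
It holds whenever $a(x,\cdot)$ is nonnegative and not identically zero. It also holds for (\ref{KL}) with Gaussian variables if $|c(x)|_2$ is small enough, depending on $p$.

Assumption (\ref{pos}) implies positivity on $\Xi_p$. Indeed, if $q\in\Xi_p$ and $\E[aq^2]=0$, then semidefiniteness gives $\E[aqv]=0$ for all $v\in\Xi_{p+r}$, and the choice $v=aq$ gives $q=0$.

\section{Block preconditioners}\label{sec:prec}

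The splitting $\Xi_p=\Xi_{p-1}\oplus H_p$ gives
\[
A=\begin{bmatrix}\hat A&W^T\\W&D\end{bmatrix},\qquad
B_T=\begin{bmatrix}\hat A&0\\W&D\end{bmatrix},\qquad
B_S=B_T\begin{bmatrix}\hat A&0\\0&D\end{bmatrix}^{-1}B_T^T .
\]
Here $B_T$ is the preconditioner of \cite{ZLX} and $B_S$ is its symmetrized version. We write $\mu_{\min}$ for the smallest eigenvalue of $AB_T^{-1}$. For a polynomial $a(\xi)$ that is positive on $\Xi_p$, define
\begin{equation}\label{mu}
\mu_p(a)=\min\left\{\frac{\E[aq^2]}{\E[aq_p^2]}:\ q\in\Xi_p,\ q_p\ne0\right\}.
\end{equation}
The next lemma is the usual localization argument; compare \cite{P16,KP}.

\begin{lemma}\label{local}
Let $a(x,\cdot)$ be positive on $\Xi_p$ for almost every $x$, and let $\mu_*=\operatorname{ess\,inf}_x\mu_p(a(x,\cdot))$. Then $\sigma(AB_T^{-1})\subset[\mu_*,1]$. If $a$ does not depend on $x$, then $\mu_{\min}=\mu_*$. If the $a_\alpha$ are continuous, then $\mu_{\min}\to\mu_*$ as the mesh size $h$ tends to zero.
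\end{lemma}

\begin{proof}
Let $S=D-W\hat A^{-1}W^T$, so that $0<S\le D$. The matrix $B_T^{-1}A$ is block upper triangular with diagonal blocks $I$ and $D^{-1}S$. Hence the spectrum lies in $(0,1]$, and the minimization property of the Schur complement gives
\[
\mu_{\min}=\min_{u_p\ne0}\mathcal B(u,u)/\mathcal B(u_p,u_p).
\]
Applying (\ref{mu}) to each component of $\nabla u(x,\cdot)$ and integrating gives $\mu_{\min}\ge\mu_*$. For the other two statements take $u=\phi(x)q(\xi)$, where $q$ is a minimizer in (\ref{mu}) at a point $x_0$ and $\phi$ is a finite element basis function. In the continuous case, let the support of $\phi$ shrink to $x_0$.
\end{proof}

\section{Convergence analysis}\label{sec:conv}

We must bound the map $q\mapsto q_p$ in the norm with weight $a$. In one variable and for large $p$, this is governed by Szeg\H o's theorem and Mahler's inequality; see the proof of Theorem \ref{sharp}(a). The difficulty is to obtain a constant that does not depend on $m$. We first treat $a=f^2$, and then reach general $a$ through the squares $a^2$ and $a^4$.

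\subsection{Auxiliary lemmas}
In this subsection and the next, the variables are Gaussian. Operators act on complex polynomials in $\xi$, and adjoints refer to $\ip{\cdot}{\cdot}$. We write $f^{(\beta)}=\partial^\beta f$. Let $Nv=\sum_n nv_n$, and for $t\ge1$ put
\[
\ip uv_t=\ip{t^Nu}{t^Nv},\qquad \|v\|_t^2=\sum_nt^{2n}\|v_n\|^2 .
\]
We have $\xi_k=\partial_k^*+\partial_k$, where $\partial_k^*$ maps $H_n$ to $H_{n+1}$, $\partial_k$ maps $H_n$ to $H_{n-1}$, and $[\partial_k,\partial_l^*]=\delta_{kl}$. For complex $w\ne0$ define the commuting operators
\[
Z_k(w)=w^N\xi_kw^{-N}=w\,\partial_k^*+w^{-1}\partial_k,\qquad k=1,\dots,m .
\]
Then $f(Z(w))=w^Nfw^{-N}$ for every polynomial $f$, and
\begin{equation}\label{ccr}
Z_k(w)^*=Z_k(1/\bar w),\qquad [Z_k(w),Z_l(w')]=(w'/w-w/w')\,\delta_{kl}.
\end{equation}
If $X$ and $Z$ are two tuples, each with commuting components, and $[X_k,Z_l]=\kappa\delta_{kl}$, then Leibniz' rule reads
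\begin{equation}\label{leib}
g(X)f(Z)=\sum_\beta\frac{\kappa^{|\beta|}}{\beta!}\,f^{(\beta)}(Z)\,g^{(\beta)}(X).
\end{equation}

The first lemma collects consequences of two classical facts: the Newman--Shapiro identity \cite{NS}, and the orthogonality of Hermite polynomials in the complex plane \cite{vEM}.

\begin{lemma}\label{fock}
Let $t>1$, $Z=Z(t)$ and $\hbar=t^2-t^{-2}$. Let $f$ be a real polynomial of degree at most $s$, and let $v$ be any polynomial. Then:

{\rm(a)} $\|f(Z)^*v\|\le\|f(Z)v\|$.

{\rm(b)} $\sum_\beta\frac{\epsilon^{|\beta|}}{\beta!}\|f^{(\beta)}(Z)v\|^2\le(1+\epsilon/\hbar)^s\|f(Z)v\|^2$ for all $\epsilon>0$.

{\rm(c)} $\|\sum_if_i(Z)v^i\|^2\le\sum_{i,j}\|f_i(Z)v^j\|^2$ for finite families of complex polynomials $f_i$, $v^i$.
\end{lemma}

\begin{proof}
By (\ref{ccr}), $[Z_k^*,Z_l]=\hbar\delta_{kl}$. So (\ref{leib}) gives
\begin{equation}\label{NS}
\|f(Z)v\|^2=\sum_\gamma\frac{\hbar^{|\gamma|}}{\gamma!}\|f^{(\gamma)}(Z)^*v\|^2 .
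\end{equation}
The term $\gamma=0$ gives (a). Applying (\ref{NS}) to each $f^{(\beta)}$ shows that the left side of (b) equals $\sum_{|\gamma|\le s}\frac{(\epsilon+\hbar)^{|\gamma|}}{\gamma!}\|f^{(\gamma)}(Z)^*v\|^2$. Comparison with (\ref{NS}) gives (b).

For (c), let $\zeta=\xi+\sqrt{t^2-1}\,\eta$, where $\eta$ is an independent standard complex Gaussian vector. The Hermite generating functions $e_y(z)=\exp(y\cdot z-y\cdot y/2)$, $y\in\mathbb R^m$, satisfy $\E[e_y(\zeta)\overline{e_{y'}(\zeta)}]=\exp(t^2y\cdot y')$. Comparing coefficients gives $\|v\|_t^2=\E|v(\zeta)|^2$. Thus $v\mapsto(t^{-N}v)(\zeta)$ is an isometry that turns $f_i(Z)$ into multiplication by $f_i(\zeta)$. Now (c) is the pointwise Cauchy--Schwarz inequality.
\end{proof}

The second lemma is the basic dimension-free estimate. Its proof uses V.~A.~Markov's coefficient inequality \cite{Riv}: if a real polynomial of degree at most $n$ is bounded by $1$ in modulus on $[-1,1]$, and $n-\ell\ge0$ is even, then its coefficient of $z^\ell$ is bounded in modulus by that of the Chebyshev polynomial $T_n$. The latter modulus is at most $2^\ell\binom{(n+\ell)/2}{\ell}$.

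\begin{lemma}\label{top}
Let $f$ be a real polynomial of degree at most $s$, let $q\in\Xi_p$, and let $t_0\ge1$. Then
\[
t_0^{\,p+s}\,\|fq_p\|\le(1+2t_0)^{2s}\,\|fq\|_{t_0}.
\]
\end{lemma}

\begin{proof}
Let $t>t_0$. Since $f(Z(t))^*=t^{-N}ft^N$, Lemma \ref{fock}(a) with $v=t^Nq$ gives
\begin{equation}\label{flip}
\|t^{-N}f\,t^{2N}q\|\le\|fq\|_t\le(t/t_0)^{p+s}\|fq\|_{t_0}.
\end{equation}
For $0\le\ell\le2s$, the component of $t^{-N}ft^{2N}q$ in $H_{p-s+\ell}$ is $t^{p+s}V_\ell(1/t)$, where
\[
V_\ell(z)=\sum_{i=0}^{2s-\ell}z^{\ell+2i}\,(fq_{p-i})_{p-s+\ell}
\]
and components with a negative index are zero. The sum stops at $i=2s-\ell$ because $fq_{p-i}$ has degree at most $p-i+s$.

By (\ref{flip}) and parity, $\|V_\ell(z)\|\le t_0^{-p-s}\|fq\|_{t_0}$ for real $|z|\le1/t_0$. The degree of $V_\ell$ is at most $4s-\ell$. Apply Markov's inequality to $z\mapsto\ip{V_\ell(z/t_0)}{e}$ for real unit vectors $e$. This gives
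\[
\|(fq_p)_{p-s+\ell}\|\le(2t_0)^\ell\binom{2s}{\ell}\,t_0^{-p-s}\|fq\|_{t_0}.
\]
Summing over $\ell$ proves the lemma.
\end{proof}

To treat coefficients that are not sums of squares we use a slowly varying majorant, modeled on H\"ormander's weight $\tilde P$ \cite{Hor}. For a real polynomial $a(\xi)\not\equiv0$ of degree at most $r$, put
\begin{equation}\label{Lambda}
K=12r,\qquad g_\alpha=\frac{K^{|\alpha|}}{\sqrt{\alpha!}}\,a^{(\alpha)},\qquad
\Omega=\sum_{|\alpha|\le r}g_\alpha^2,\qquad \Lambda v=\sum_n(\Omega v_n)_n .
\end{equation}
The operator $\Lambda$ is the block diagonal part of multiplication by $\Omega$. It preserves each $H_n$ and is positive definite there. The third lemma says that it almost commutes with $a$.

\begin{lemma}\label{comm}
For every polynomial $u$,
\[
\operatorname{Re}\ip{a\,\Lambda u}{au}_2\ge\tfrac12\ip{\Lambda(au)}{au}_2 .
\]
\end{lemma}

\begin{proof}
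Let $Z=Z(2)$, $\hbar=15/4$, $F=a(Z)$ and $v=2^Nu$. The claim is that $\operatorname{Re}\ip{F\Lambda v}{Fv}\ge\frac12\ip{\Lambda Fv}{Fv}$. Now $\Lambda$ is the average over $\theta\in[0,2\pi]$ of $\Omega(X)$, where $X=Z(e^{i\theta})$. So it suffices to prove the claim with $\Omega(X)$ in place of $\Lambda$, for fixed $\theta$. By (\ref{ccr}), the $X_k$ are symmetric and $[X_k,Z_l]=\kappa\delta_{kl}$ with $|\kappa|\le5/2$.

Put
\[
P_\alpha=g_\alpha(X),\qquad y_\alpha=P_\alpha v,\qquad G_\beta=\frac{(\kappa/K)^{|\beta|}}{\sqrt{\beta!}}\,a^{(\beta)}(Z).
\]
Then $G_0=F$, and $P_\alpha=0$ for $|\alpha|>r$. Since $g_\alpha^{(\beta)}=K^{-|\beta|}\sqrt{(\alpha+\beta)!/\alpha!}\;g_{\alpha+\beta}$, formula (\ref{leib}) gives
\[
P_\alpha F=\sum_\beta\binom{\alpha+\beta}{\beta}^{1/2}G_\beta P_{\alpha+\beta},\qquad
FP_\alpha=\sum_\beta(-1)^{|\beta|}\binom{\alpha+\beta}{\beta}^{1/2}P_{\alpha+\beta}G_\beta .
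\]
Hence $P_\alpha Fv=Fy_\alpha+z_\alpha$ and $F\Omega(X)v=\sum_{|\alpha|\le r}P_\alpha(Fy_\alpha+z'_\alpha)$, where
\[
z_\alpha=\sum_{\beta\ne0}\binom{\alpha+\beta}{\beta}^{1/2}G_\beta y_{\alpha+\beta},\qquad
z'_\alpha=\sum_{0\ne\beta\le\alpha}(-1)^{|\beta|}\binom{\alpha}{\beta}^{1/2}G_\beta y_{\alpha-\beta}.
\]
Collect these into vectors $Y=(Fy_\alpha)$, $z=(z_\alpha)$ and $z'=(z'_\alpha)$, indexed by $|\alpha|\le r$. Then
\begin{equation}\label{two}
\ip{F\Omega(X)v}{Fv}=\ip{Y+z'}{Y+z},\qquad \ip{\Omega(X)Fv}{Fv}=\|Y+z\|^2 .
\end{equation}

We show that $z$ and $z'$ are small. Lemma \ref{fock}(b) with $\epsilon=r|\kappa|^2/K^2$, for which $\epsilon/\hbar\le5/(432r)$, gives
\[
\mathcal R(y):=\sum_{\beta\ne0}r^{|\beta|}\|G_\beta y\|^2\le(\mathrm e^{5/432}-1)\|Fy\|^2\le0.012\,\|Fy\|^2 .
\]
Also $\sum_{\beta\le\gamma}\binom\gamma\beta r^{-|\beta|}=(1+1/r)^{|\gamma|}\le\mathrm e$ for $|\gamma|\le r$. The triangle and Cauchy--Schwarz inequalities give
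\[
\|z'_\alpha\|^2\le\mathrm e\sum_{0\ne\beta\le\alpha}r^{|\beta|}\|G_\beta y_{\alpha-\beta}\|^2 .
\]
Lemma \ref{fock}(c), applied to the operators $r^{|\beta|/2}G_\beta$ with $\beta\ne0$, gives
\[
\|z_\alpha\|^2\le\sum_{\beta\ne0}\binom{\alpha+\beta}{\beta}r^{-|\beta|}\,\mathcal R(y_{\alpha+\beta}).
\]
Summing over $\alpha$, we find that $\|z\|^2$ and $\|z'\|^2$ are both at most $\mathrm e\sum_\gamma\mathcal R(y_\gamma)\le\|Y\|^2/25$. Therefore $\|z-z'\|\le\frac25\|Y\|\le\frac12\|Y+z\|$, and the claim follows from (\ref{two}).
\end{proof}

\subsection{Polynomial coefficients}
We can now prove the main result.

\begin{theorem}\label{main}
There is an absolute constant $C$ with the following property. Let the variables be Gaussian, and let $a$ satisfy (\ref{poly}) and (\ref{pos}). Then $A$ is SPD and
\[
\sigma(AB_T^{-1})\subset[(Cr)^{-4r},\,1].
\]
If, in addition, $a(x,\cdot)$ is a sum of squares of polynomials for almost every $x$, then $\sigma(AB_T^{-1})\subset[9^{-r},1]$.
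\end{theorem}

\begin{proof}
By Lemma \ref{local} we may fix $x$ and estimate $\mu_p(a)$. Let $q\in\Xi_p$. If $a=\sum_if_i^2$, then each $f_i$ has degree at most $r/2$. Lemma \ref{top} with $t_0=1$ gives $\|f_iq_p\|^2\le9^r\|f_iq\|^2$, and summing over $i$ proves the second statement.

For the first statement, we write $\lesssim$ for an inequality that holds up to a factor $C^r$ with $C$ absolute. We use the notation (\ref{Lambda}).

\emph{Step 1: two comparisons.} Each component of $av$ receives contributions from at most $2r+1$ components of $v$, and $a^2\le\Omega$. Hence, for $t\ge1$,
\begin{equation}\label{band}
\|av\|_t^2\le(2r+1)\,t^{2r}\sum_nt^{2n}\|av_n\|^2\le(2r+1)\,t^{2r}\ip{\Lambda v}{v}_t .
\end{equation}
Next, let $R=(1+4K^2/15)^r\le(40r^2)^r$. Lemma \ref{fock}(b) with $t=2$ gives $\sum_\alpha\|g_\alpha v\|_2^2\le R\|av\|_2^2$ for every $v$. Applying this twice gives $\sum_{\alpha,\beta}\|g_\alpha g_\beta v\|_2^2\le R^2\|a^2v\|_2^2$. If $v\in H_p$ and $\deg f\le2r$, then $\|fv\|$ and $2^{-p}\|fv\|_2$ agree up to a factor $4^r$. Therefore
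\begin{equation}\label{deriv}
\ip{\Omega v}{v}\lesssim R\,\|av\|^2,\qquad \|\Omega v\|^2\lesssim R^2\|a^2v\|^2\qquad\forall v\in H_p .
\end{equation}

\emph{Step 2: a resolvent estimate.} Let $\tau>0$ and put
\[
M=\Lambda+\tau I,\qquad u=M^{-1}q\in\Xi_p,\qquad J=\ip{M^{-1}(aq)}{aq}.
\]
The operator $M$ preserves each $H_n$, so it is positive definite also for $\ip\cdot\cdot_2$. Since $aq=a\Lambda u+\tau au$, Lemma \ref{comm} and the Cauchy--Schwarz inequality give
\[
\tfrac12\ip{M(au)}{au}_2\le\ip{aq}{au}_2\le\ip{M^{-1}(aq)}{aq}_2^{1/2}\,\ip{M(au)}{au}_2^{1/2}.
\]
As $aq\in\Xi_{p+r}$, it follows that $\ip{M(au)}{au}_2\le4^{p+r+1}J$. Using (\ref{band}) with $t=2$ and $v=au$, we get
\[
\|a^2u\|_2^2+\tau\|au\|_2^2\lesssim4^pJ .
\]
Lemma \ref{top} with $t_0=2$, applied to $f=a^2$ and to $f=a$, now gives $\|a^2u_p\|^2+\tau\|au_p\|^2\lesssim J$. Since $q_p=Mu_p$, we conclude from (\ref{deriv}) that
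\begin{align}
\ip{\Lambda(\Lambda+\tau I)^{-1}q_p}{q_p}&=\|\Lambda u_p\|^2+\tau\ip{\Lambda u_p}{u_p}\nonumber\\
&\le\|\Omega u_p\|^2+\tau\ip{\Omega u_p}{u_p}
\lesssim R^2\ip{(\Lambda+\tau I)^{-1}(aq)}{aq},\label{res}
\end{align}
with a constant independent of $\tau$.

\emph{Step 3: positivity.} Multiply (\ref{res}) by $\tau^{-1/2}$ and integrate over $\tau>0$. Since $\int_0^\infty\tau^{-1/2}(\lambda+\tau)^{-1}\mathrm d\tau=\pi\lambda^{-1/2}$, we obtain
\begin{equation}\label{half}
\ip{\Lambda^{1/2}q_p}{q_p}\lesssim R^2\ip{\Lambda^{-1/2}(aq)}{aq}.
\end{equation}
Let $T$ be multiplication by $a$ on $\Xi_{p+r}$, followed by the orthogonal projection onto $\Xi_{p+r}$. Then $Tq=aq$, and $T\ge0$ by (\ref{pos}). By (\ref{band}) with $t=1$, we have $T^2\le(2r+1)\Lambda$ on $\Xi_{p+r}$. The matrix square root is monotone, so $T\le\sqrt{2r+1}\,\Lambda^{1/2}$. This is equivalent to $\|T^{1/2}\Lambda^{-1/4}\|^2\le\sqrt{2r+1}$, which implies $T\Lambda^{-1/2}T\le\sqrt{2r+1}\,T$. Combining these two inequalities with (\ref{half}),
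\[
\E[aq_p^2]\lesssim\ip{\Lambda^{1/2}q_p}{q_p}\lesssim R^2\ip{T\Lambda^{-1/2}Tq}{q}\lesssim R^2\,\E[aq^2].
\]
Since $R^2\le(40r^2)^{2r}$, the theorem follows.
\end{proof}

\subsection{Affine coefficients}
For $r=1$ we can give much more precise bounds, for both distributions. Let $\He_n$ be the monic Hermite polynomial and $\zeta_n$ its largest zero. For $c\in\mathbb R^m$ put
\[
\Theta_p(c)=\min_{c=c'+c''}\left(|c'|_1+\sqrt p\,|c''|_2\right).
\]

\begin{theorem}\label{affine}
Let $a$ have the form (\ref{KL}).

{\rm(a)} Let the variables be Gaussian or uniform, and let $|c(x)|_2\le\nu$ almost everywhere, where $0<\nu<1/\zeta_{p+1}$. Then $A$ is SPD and
\[
\sigma(AB_T^{-1})\subset[d_p,1],\qquad d_p=\nu\,\frac{\He_{p+1}(1/\nu)}{\He_p(1/\nu)} .
\]
For each of the two distributions, $d_p$ is the best lower bound that depends only on $\nu$ and $p$.

{\rm(b)} Let the variables be uniform, let $\sqrt3\,|c(x)|_1\le1$ almost everywhere, and put $\Theta=\operatorname{ess\,sup}_x\Theta_p(c(x))$. Then $1-\mu_{\min}\le2\Theta^2$. If $\bar a$ and $c$ are continuous, then also $\lim_{h\to0}(1-\mu_{\min})\ge\frac3{32}\Theta^2$.
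\end{theorem}

\begin{proof}
We use Lemma \ref{local}, fix $x$, and write $\mu_n=\mu_n(1+c\cdot\xi)$, with $\mu_0=1$. The matrix of $\E[(1+c\cdot\xi)q^2]$ is block tridiagonal. Its diagonal blocks are identities, and its subdiagonal blocks $W_n:H_{n-1}\to H_n$ are given in coordinates by
\[
(W_nv)_\alpha=\sum_{k:\,\alpha_k\ge1}c_k\,\rho_{\alpha_k}v_{\alpha-e_k}.
\]
As in \cite{P16,KP}, we use the recursion for the Schur complements, $S_0=I$ and $S_n=I-W_nS_{n-1}^{-1}W_n^T$. As long as they are positive definite, $\mu_n=\lambda_{\min}(S_n)$ and
\begin{equation}\label{schur}
1-\|W_n\|^2/\mu_{n-1}\le\lambda_{\min}(S_n)\le1-\|W_n\|^2 .
\end{equation}
For both distributions $\rho_j^2\le j$. So $(W_nv)_\alpha^2\le n\sum_kc_k^2v_{\alpha-e_k}^2$ by the Cauchy--Schwarz inequality, and
\begin{equation}\label{l2}
\|W_n\|\le\sqrt n\,|c|_2 .
\end{equation}

(a) The Hermite recurrence gives $d_0=1$ and $d_n=1-n\nu^2/d_{n-1}$, and $d_n>0$ for $n\le p$ because $1/\nu>\zeta_{p+1}$. By induction, (\ref{schur}) and (\ref{l2}) show that $S_n$ is positive definite and $\mu_n\ge d_n$.

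For one Gaussian variable and $c=\nu$ we have equality. For uniform variables take $c_k=\nu/\sqrt m$, and let $\varphi^n\in H_n$ be the normalized elementary symmetric polynomial of degree $n$. Then
\[
\ip{(c\cdot\xi)\varphi^{n-1}}{\varphi^n}=\nu\sqrt{n(m-n+1)/m}\longrightarrow\nu\sqrt n\qquad(m\to\infty).
\]
So on the span of $\varphi^0,\dots,\varphi^p$ the problem converges to the one for one Gaussian variable, and $\mu_p\to d_p$.

(b) We first recall why $\mu_n\ge1/2$ \cite{P16,KP}. The inequality $\E[aq^2]\ge\frac12\|q_n\|^2$ for $q\in\Xi_n$ is preserved under convex combinations in $a$, and $1+c\cdot\xi$ is a convex combination of $1$ and the functions $1\pm\xi_k/\sqrt3$. For each of the latter, expanding $q$ in the other variables reduces the inequality to one variable. There the recursion gives $S_j=(j+1)/(2j+1)$.

By (\ref{schur}), it remains to prove that $\frac3{32}\Theta_p(c)^2\le\|W_p\|^2\le\Theta_p(c)^2$. The upper bound follows from (\ref{l2}), the bound $\rho_j\le1$, and the linearity of $W_p$ in $c$.

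For the lower bound we may assume $c_k\ge0$, and we use a grouping argument of Montgomery-Smith \cite{MS}. By duality, $\Theta_p(c)=c\cdot t$ for some $t$ with $|t|_\infty\le1$ and $|t|_2^2\le p$. Group the indices with $t_k\ne0$ consecutively, closing a group as soon as its sum of $t_k^2$ reaches $1$. This produces at most $p$ groups $I_j$, each with sum at most $2$. With $s_j^2=\sum_{k\in I_j}c_k^2$, we get $\Theta_p(c)\le\sqrt2\sum_js_j$. Omit the groups with $s_j=0$ and put
\[
y=\prod_j\frac1{\sqrt2}\Big(1+s_j^{-1}\sum_{k\in I_j}c_k\xi_k\Big)\in\Xi_p .
\]
By independence and symmetry, $\|y\|=1$ and
\[
\sum_js_j=\E[(c\cdot\xi)y^2]=2\sum_{n=1}^p\ip{W_ny_{n-1}}{y_n}\le2\max_{n\le p}\|W_n\| .
\]
Finally, $\sqrt3/2\le\rho_j\le1$ for $j\ge1$. So the shift $\alpha\mapsto\alpha+(p-n)e_1$ identifies a submatrix of $W_p$ that dominates $\frac{\sqrt3}2W_n$ entrywise. All entries are nonnegative, hence $\|W_n\|\le\frac2{\sqrt3}\|W_p\|$. Altogether $\Theta_p(c)\le\sqrt{32/3}\,\|W_p\|$.
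\end{proof}

\begin{remark}
For $p=1$ we have $d_1=1-\nu^2$, which is the estimate of \cite{ZLX} with the supremum over $x$ moved outside the sum. For a field with constant mean $\bar a$ and constant variance $\sigma^2$, Mercer's theorem allows $\nu=\sigma/\bar a$ for every $m$. No summability of $\sqrt{\lambda_k}|b_k|$ is needed. In the test problem of \cite{ZLX}, with $p=4$ and $\sigma=0.1$, $0.2$, $0.3$, this gives $\mu_{\min}>0.958$, $0.815$, $0.457$ for all $h$ and $m$. The value $\sigma=0.4$ exceeds $1/\zeta_5\approx0.35$ and is not covered.

To compare with $\ell^1$ bounds, take uniform variables and $|c|_1=\ell\le1/\sqrt3$. A single nonzero entry gives $1-\mu_p\ge3\ell^2/4$, so no bound in terms of $\ell$ alone can do better. For $m$ equal entries, part (b) gives $1-\mu_p\le2p\ell^2/m$.
\end{remark}

\begin{remark}
A lower bound $\mu$ for the spectrum gives convergence rates in the standard way. Let $\Pi_1$ and $\Pi_2$ be the $A$-orthogonal projections onto the two blocks, and let $\varrho=(1-\sqrt\mu)/(1+\sqrt\mu)$. Then $I-B_T^{-1}A=(I-\Pi_2)(I-\Pi_1)$ and $I-B_S^{-1}A=(I-\Pi_1)(I-\Pi_2)(I-\Pi_1)$. Hence $k$ conjugate gradient steps with $B_S$ reduce the energy error by a factor at most $2\varrho^k$. The operator $I-B_T^{-1}A$ maps into the range of $I-\Pi_2$, where it is $A$-symmetric. Hence GMRes with $B_T$, in the form that minimizes the energy error, achieves the factor $2\varrho^{k-1}$.
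\end{remark}

\section{Sharpness of the bounds}\label{sec:sharp}

Some margin in (\ref{pos}) is necessary: positivity on $\Xi_p$ alone is not enough, since $d_p\to0$ as $\nu\uparrow1/\zeta_{p+1}$. We now examine the dependence on $r$ and on the distribution. The examples do not depend on $x$, so $\mu_{\min}=\mu_p(a)$ on every mesh.

\begin{theorem}\label{sharp}
Let the variables be Gaussian.

{\rm(a)} For even $r$, $m=1$ and $a=(2+\xi/\sqrt p)^r$, we have $\limsup_{p\to\infty}\mu_p(a)\le\binom{2r}{r}^{-1}$.

{\rm(b)} If $a\not\equiv0$ is nonnegative and of degree at most $2$, then $\mu_p(a)\ge1/6$ for all $p$ and $m$. The constant $1/6$ is optimal.
\end{theorem}

\begin{proof}
(a) Fix a real polynomial $s(z)=\sum_js_jz^j$ with $s_0=1$, and take $q=\sum_js_j\psi_{p-j}$. Since $\rho_{p+j}/\sqrt p\to1$ for each fixed $j$,
\[
\E[aq^2]\to\frac1{2\pi}\int_0^{2\pi}|1+e^{i\theta}|^{2r}|s(e^{i\theta})|^2\,\mathrm d\theta,\qquad \E[a\psi_p^2]\to\binom{2r}r .
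\]
Let $s$ be a Taylor polynomial of $(1+\delta z)^{-r}$ with $0<\delta<1$. Let its degree tend to infinity, and then let $\delta\uparrow1$. The integral tends to $1$ by dominated convergence.

(b) The polynomial $a$ is a sum of squares of affine functions, so it suffices to treat one nonconstant square $f^2$. Rotations preserve each $H_n$, so we may assume $f=\xi_1-z$ with $z\ge0$. Expanding in the other variables reduces the claim to one variable, with $q-\psi_n$ of degree less than $n$ for some $n\ge0$.

Let $g=fq$. Its coefficient of $\psi_{n+1}$ is $\sqrt{n+1}$, so $\|g\|^2\ge n+1$. We claim that also $\|g\|^2\ge z^2/4$. This is clear unless $\delta:=z/(2\sqrt{n+1})>1$. In that case (\ref{rec}) gives, by induction, $\psi_{k+1}(z)\ge\delta\psi_k(z)>0$ for $k\le n$. Since $g(z)=0$, the Cauchy--Schwarz inequality gives
\[
\|g\|^2\ge(n+1)\frac{\sum_{k\le n+1}\psi_k(z)^2}{\sum_{k\le n}\psi_k(z)^2}\ge(n+1)\delta^2=\frac{z^2}4 .
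\]
Therefore $\|f\psi_n\|^2=2n+1+z^2\le6\|g\|^2$. Optimality follows from (a).
\end{proof}

For uniform variables and nonnegative affine coefficients we saw that $\mu_p\ge1/2$. One might therefore expect Theorem \ref{main} to hold for uniform variables too. It does not, and the reason is that $\rho_2<\rho_1$.

\begin{theorem}\label{counter}
Let the variables be uniform, and let $f_m=m^{-1/2}(\xi_1+\dots+\xi_m)$. Then $\mu_m(f_m^2)\to0$ as $m\to\infty$. Consequently, for the bounded and uniformly coercive coefficients $a=\varepsilon+f_m^2$, the eigenvalue $\mu_{\min}$ is arbitrarily small when $p=m$ is large and $\varepsilon>0$ is small.
\end{theorem}

\begin{proof}
Put $\vartheta=\rho_2=2/\sqrt5<1$, and recall that $\rho_1=1$. Let $\varphi_{ij}$ be the normalized sum of all $\psi_\alpha$ for which $\alpha$ has $i$ entries equal to $0$, $j$ entries equal to $2$, and all other entries equal to $1$. These functions are orthonormal, and $\varphi_{ij}\in H_{m-i+j}$. By (\ref{rec}) and counting, for fixed $i$ and $j$,
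\[
f_m\varphi_{ij}=\sqrt{i+1}\,\varphi_{i+1,j}+\sqrt i\,\varphi_{i-1,j}+\vartheta\big(\sqrt{j+1}\,\varphi_{i,j+1}+\sqrt j\,\varphi_{i,j-1}\big)+o(1)
\]
in $L^2$ as $m\to\infty$. For example, the exact coefficient of $\varphi_{i+1,j}$ is $\sqrt{(i+1)(m-i-j)/m}$, and the terms in which an entry $3$ appears have norm $\rho_3\sqrt{j/m}$.

The limit is the action of $L=X+\vartheta Y$ on $h_i(X)h_j(Y)$, where $X$ and $Y$ are independent standard Gaussian variables and the $h_i$ are the orthonormal Hermite polynomials. A finite sum $q=\sum_{j\le i}s_{ij}\varphi_{ij}$ lies in $\Xi_m$, and $q_m=\sum_is_{ii}\varphi_{ii}$. Hence
\begin{equation}\label{limit}
\limsup_{m\to\infty}\mu_m(f_m^2)\le\frac{\|L\Phi\|^2}{\|L\Phi_0\|^2},
\end{equation}
where $\Phi=\sum_{j\le i}s_{ij}h_i(X)h_j(Y)$, and $\Phi_0\ne0$ is the part of this sum with $i=j$. By truncation, (\ref{limit}) also holds for infinite sums with $\sum(1+i+j)s_{ij}^2<\infty$, that is, for $\Phi$ in the Gaussian Sobolev space $H^1$.

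Let $\mathcal M=\sum_j(-\vartheta)^jh_j(X)h_j(Y)$, which belongs to $H^1$ because $\vartheta<1$. By Mehler's formula, $\mathcal M$ is the density, relative to the independent law, of the standard Gaussian pair with correlation $-\vartheta$. Write $\E'$ for expectation under this correlated law. Under it, $L$ has variance $1/5$ and is independent of $Y$.

For $0<\delta<1$ choose a smooth function $\phi$ supported in $[-\delta,\delta]$ with $\E'\phi(L)=1$ and $|\phi|\le C/\delta$. Then $\Phi=\phi(L)\mathcal M$ belongs to $H^1$, and its Hermite coefficients are
\[
s_{ij}=\E'[\phi(L)\,h_i(L-\vartheta Y)\,h_j(Y)] .
\]
As a polynomial in $Y$, $h_i(L-\vartheta Y)$ has degree $i$, and its leading coefficient is $(-\vartheta)^i$ times that of $h_i$. By independence, $s_{ij}=0$ for $j>i$ and $s_{ii}=(-\vartheta)^i$. So $\Phi$ is admissible in (\ref{limit}), and $\Phi_0=\mathcal M$ does not depend on $\delta$. On the other hand,
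\[
\|L\Phi\|^2\le C^2\,\E[\mathcal M^2\mathbf 1_{|L|\le\delta}]\to0\qquad\text{as }\delta\to0 .
\]
This proves the first statement. The second follows because, for fixed $q$, the quotient in (\ref{mu}) is continuous in $\varepsilon$.
\end{proof}

\section{Conclusions}
For Gaussian variables and positive polynomial coefficients, the spectrum of the block triangular preconditioned matrix is bounded away from zero by a constant that depends only on the degree of the coefficient. For uniform variables this holds in degree one and fails in degree two. For affine coefficients we obtained the optimal variance bound for every $p$, in the range $\nu<1/\zeta_{p+1}$.

Two questions are left open. For $r>2$ we have not determined the best constant, which for even $r$ lies between $(Cr)^{-4r}$ and $\binom{2r}{r}^{-1}$. We have also not analyzed inexact solves with $\hat A$ and $D$. These matter in practice, particularly for $r>1$, where $D$ is in general no longer block diagonal.

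\end{document}
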